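# Regenerating Codes Without Timeouts: Storage and Bandwidth Under Transient Failures

Claude

*Autonomous unpublished manuscript*

***Abstract*—A storage node that stops responding may be gone for good, or it may return with its data. The tradeoff for regenerating codes assumes that the system can tell which, and practical systems guess by means of a timeout. We ask how much bandwidth this ignorance costs. We consider large systems of independent nodes whose sessions are memoryless and whose outages have an arbitrary known distribution with finite mean. Let $p(s)$ be the probability that a node that is up now is also up $s$ rounds later. We show that the least traffic per round that keeps a large file of size $\mathcal M$ available is asymptotically $\mathcal M/\sum_s p(s)(1-p(s))$.**

**The lower bound holds for adaptive point-to-point protocols, even when an oracle announces whether and when each silent node will return. It is attained by a protocol that detects no failures at all. We also determine the entire tradeoff between storage and bandwidth, among all protocols when $p$ is nonincreasing, and for every $p$ among protocols in which only newcomers download. In each of these cases the oracle has no asymptotic value.**

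## I. Introduction

A distributed storage system keeps a file alive by moving data onto new nodes as old ones fail. Dimakis, Godfrey, Wu, Wainwright and Ramchandran [1] determined how little data must be moved. Suppose that each node stores $\alpha$, that a newcomer downloads $\gamma/d$ from each of $d$ helpers, and that any $k$ nodes must recover the file. Then the largest possible file size is

$$\sum_{i=0}^{k-1}\min\{\alpha,(1-i/d)\gamma\}. \tag{1}$$

Every failure in this analysis is permanent. The evaluation in [1] also has *transient* failures, after which a node comes back with its data. There the two kinds are separated by a timeout of one day, and five schemes are compared by maintenance bandwidth and file availability. This leaves open what the best possible scheme is, and what it loses by not knowing which failures are permanent.

The difficulty already appears for one packet held by two nodes. When one of them falls silent, the other can copy the packet to a third node or wait. The copy is wasted if the silent node returns. Waiting risks losing the packet if it does not. An oracle that classified the failure would remove the dilemma, so one expects such an oracle to save bandwidth.

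We show that in a large system of independent nodes with memoryless sessions it saves none. Suppose that $\nu$ nodes arrive per round, each stores $\alpha$, and the traffic per round is $\nu\gamma$. We give a protocol that stores a file of size nearly

$$\nu\sum_{s\ge0}p(s)\min\{\alpha,\gamma(1-p(s))\} \tag{2}$$

for a time exponential in $\nu$. Each node decides how much to upload from its own record of up and down rounds. If storage is not the bottleneck ($\alpha\ge\gamma$), or if $p$ is nonincreasing, no protocol does better, even with the oracle. In the remaining case we prove optimality among protocols in which only newcomers download, as in [1].

Section II reviews earlier work. Section III gives the model, the theorem and the protocol. Section IV evaluates the optimum at the parameters measured in [1]. The proofs are in the Appendix.

## II. Background and Related Work

### A. Regenerating codes and general repairers

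The bound (1) has been extended to simultaneous failures [2], [3], and to repairs during which some potential helpers are unavailable [4]. These are worst-case results in which the system knows which nodes must be replaced.

The closest converse is due to Luby [5]. He considers arbitrary repairers under random permanent failures. As the system grows and the storage overhead tends to zero, he shows that the read rate must be at least the erasure rate divided by twice the overhead. Luby and Richardson [6] match this bound. Our converse uses the cuts of [1] together with Luby's idea that a repairer cannot predict which nodes will fail. He charges for data read by a central repairer, whereas we charge for each transfer between nodes. The bounds of [5], [6] do not treat nodes that return with data, which are our subject.

### B. Network coding

Random linear coding attains the minimum cut of a network without knowledge of its topology [7]. In a network that unfolds over time, it therefore does as well as a routing chosen with hindsight, a point made by Haeupler, Kim and Médard [8]. This lets our analysis use the true fate of each node although the protocol never learns it. It does not say how much each node should transmit. Finding those amounts is the main step of our construction.

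### C. Transient failures

The availability model of [1] comes from Rodrigues and Liskov [9]. Chun *et al.* [10] reintegrate returning replicas, and they compare their system experimentally with one that responds only to permanent failures. Sit *et al.* [11] create redundancy proactively at a steady rate. Pamies-Juarez and Biersack [12] compute the costs of specific codes under proactive repair with on/off nodes. Simulations of liquid storage [13] show that lazy repair is insensitive to short outages.

We take reintegration and steady repair from this literature. These works analyze particular designs. We know of no earlier matching bounds for a system with both kinds of failure.

## III. Analysis

### A. Model

**Nodes.** Time runs in rounds $t\in\mathbb Z$, and $\nu$ *newcomers* arrive in each round. Node $v$ is up in its arrival round $b_v$, and its *age* in round $t$ is $t-b_v$. The gaps between its successive up rounds are independent draws from a fixed distribution on $\{1,2,\dots\}\cup\{\infty\}$. A gap of 1 means that the node stays up. A longer finite gap is a transient failure, and an infinite gap is a permanent failure. Different nodes are independent.

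We assume that a gap is infinite with probability $\phi\in(0,1)$ and that the finite gaps have finite mean. Nothing else is assumed about outages. Sessions are memoryless: given that a node is up, its future is independent of its past.

Let $p(s)$ be the probability that a node that is up in round $t$ is up in round $t+s$, so that $p(0)=1$. Let $e_v$ be the last round in which $v$ is up, and let $L$ have the distribution of the lifetime $e_v-b_v$. Then

$$m\triangleq\sum_{s\ge0}p(s)=\frac1\phi,\qquad \pi_j\triangleq\Pr(L=j)=\phi\,p(j),\qquad \sum_{s\ge0} s\,p(s)<\infty .$$

For any node that is up in round $t$, the remaining life $e_v-t$ is distributed as $L$, whatever its past. We write $S_t$ for the set of nodes that are up in round $t$. Its mean size is $\nu m$.

**Protocols.** The file is uniformly random and has size $\mathcal M$. Sizes are measured in a unit that may be any number of bits, so files and packets may be large. A source holding the file may write to nodes until round 0, and then it leaves.

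In each round $t\ge1$, the up nodes exchange point-to-point messages in any number of steps. Each node keeps at most $\alpha$ between rounds. The endpoints and lengths of the messages, and all coding functions, may depend on:

- shared randomness;
- the up/down history of all nodes through round $t$;
- an *oracle* that tells, for every node now down, whether and when it will next be up.

All this information is free. Endpoints and lengths do not depend on the file's contents. The codes need not be linear, and old nodes may download and re-encode at any time. Lazy, proactive and cooperative repair are thus all included.

A protocol is *blind* if only newcomers receive data, the amount a node sends depends only on its own history, and the coding coefficients are drawn independently of all failures. A blind protocol may be designed for the given $\nu$ and gap distribution.

The file is *available* in round $T$ if it is decoded correctly from what the nodes of $S_T$ hold at the end of that round. Over a horizon of $H$ rounds, the *unavailability* $U$ is the expected fraction of rounds in which the file is not available. The *bandwidth* is the expected total length of messages per round, averaged over the horizon.

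A number $\mu$ is *achievable* at $(\alpha,\gamma)$ if, for every $H$, every $U>0$ and all large $\nu$, some protocol stores a file of size $\nu\mu$ with storage $\alpha$, bandwidth at most $\nu\gamma$ and unavailability at most $U$.

### B. Storage-Bandwidth Tradeoff

For $\alpha,\gamma>0$ define

$$\mathsf C(\alpha,\gamma)\triangleq\sum_{s\ge0}p(s)\min\{\alpha,\gamma(1-p(s))\}.$$

*Theorem 1:* In the model above, the following hold.

(a) Every $\mu<\mathsf C(\alpha,\gamma)$ is achievable by a blind protocol. Moreover, there is $\kappa>0$ such that for all large $\nu$, with probability at least $1-e^{-\kappa\nu}$, the file is available in every round $1\le T\le e^{\kappa\nu}$.

(b) If $\alpha\ge\gamma$, or if $p$ is nonincreasing, no $\mu>\mathsf C(\alpha,\gamma)$ is achievable by any protocol.

(c) For all $p,\alpha,\gamma$, no $\mu>\mathsf C(\alpha,\gamma)$ is achievable by protocols in which only newcomers receive data.

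Parts (b) and (c) allow the oracle.

We now describe the protocol for (a). It suffices to treat $\alpha<\gamma$. Let $J$ be the least integer with $\gamma\Pr(L\le J)\ge\alpha$. Put

$$w(j)=\begin{cases}1,&0\le j<J,\\[1mm] \dfrac{\alpha-\gamma\Pr(L<J)}{\gamma\pi_J},&j=J,\\[2mm] 0,&j>J,\end{cases}$$

and define

$$K(j)\triangleq w(j)\Pr(L>j),\qquad A(j)\triangleq\gamma\sum_{i=0}^{j}\pi_iw(i)=\min\{\alpha,\gamma\Pr(L\le j)\}, \tag{3}$$

with $A(-1)=0$. The function $K$ is nonincreasing, with $0<K(0)\le1$. The function $A$ is nondecreasing, with $A(J)=\alpha$.

Each node $u$ computes an upload amount $x_u(t)$. It is zero when $u$ is not up. When $u$ is up, it is the solution of

$$\sum_{t'=b_u}^{t}x_u(t')\,K(t-t')=A(t-b_u-1). \tag{4}$$

Fix a small $\eta>0$. In round $t$, every up node that is not a newcomer uploads $y_u(t)=x_u(t)+\eta$, split equally among the $\nu$ newcomers. For all other nodes $y_u(t)=0$. The uploads are random linear combinations of the sender's data. Each newcomer stores random linear combinations of what it receives, of total size $\alpha$.

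Equation (4) is a balance condition. Imagine, with hindsight, that each node near the end of its life passes its data to newcomers that will outlive it. The right side of (4) is what $u$ has inherited from helpers that are now gone for good. The left side is what $u$ will have passed on if the present round is its last. By keeping the two equal, $u$ is always ready to fail. In a large system both sides are determined by the law of large numbers, so $u$ need not know which nodes have failed.

### C. Special Cases: Minimum Bandwidth and Minimum Storage

Extra storage never hurts, so the case $\alpha\ge\gamma$ of Theorem 1 gives the least bandwidth at any storage size.

*Corollary 1:* For every gap distribution in the model, the minimum bandwidth of a large system, with or without the oracle, is asymptotically

$$R_{\min}=\frac{\mathcal M}{\sum_{s\ge0}p(s)(1-p(s))}. \tag{5}$$

It is approached with $\alpha=\gamma$.

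The denominator has a simple meaning. Take two nodes that are up now. It is the expected number of later rounds in which the second is up and the first is not. These are the rounds in which a transfer from the first to the second pays off.

At the other end of the curve, suppose that $p$ is nonincreasing. The least storage is then $\alpha=\mathcal M/(\nu(m-1))$, and the curve reaches it at $\gamma=\alpha/(1-p(1))$.

## IV. Evaluation

The evaluation in [1] describes a system by two numbers: the fraction $f$ of nodes that fail permanently per day, and the probability $a$ that a surviving node is up. We consider two processes with these parameters, in the limit of short rounds.

### A. Independent availability

Suppose that a surviving node is up in each round independently. Then $p(s)=ae^{-fs}$ for $s>0$, with $s$ in days. If there are $n$ surviving nodes, (2) becomes

$$n\int_0^a\min\{\alpha,\gamma(1-z)\}\,dz .$$

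This is the large-$n$ form of (1) with $k=an$ and $d=n-1$. For this process, therefore, the curve of [1] is optimal among all protocols. It is attained although a newcomer reaches only the $an$ nodes that are up. The minimum bandwidth is $2f\mathcal M/(a(2-a))$ per day.

The hypothetical ideal code of [1] would use $f\mathcal M/a$ for large $k$. Every protocol in our model needs at least $2/(2-a)$ times as much.

### B. Outages of positive length

Now let outages be exponential with mean $\sigma$ days. An up node fails permanently at rate $f/a$ and transiently at rate $(1-a)/(a\sigma)$. The Laplace transform of $p$ is

$$\frac{z+1/\sigma}{z^2+\frac{1+f\sigma}{a\sigma}z+\frac f{a\sigma}} .$$

Here $p$ is a mixture of two decaying exponentials, so Theorem 1(b) applies to the whole curve. We have $\int p=a/f$ and $\int p^2=a(a+f\sigma)/(2f(1+f\sigma))$. Hence

$$R_{\min}=\frac{2f\mathcal M}{a}\cdot\frac{1+f\sigma}{2-a+f\sigma}. \tag{6}$$

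Thus $f$ and $a$ alone do not determine the optimum. Table I shows the range of (6) at the parameters reported in [1]. The table illustrates the formula; we do not claim that those traces have memoryless sessions.

| Trace | $f$ | $a$ | Ideal code | Optimum, $\sigma\to0$ | Optimum, $\sigma\to\infty$ |
|---|---|---|---|---|---|
| PlanetLab | 0.017 | 0.97 | 0.018 | 0.034 | 0.035 |
| Microsoft PCs | 0.038 | 0.91 | 0.042 | 0.077 | 0.084 |
| Skype | 0.12 | 0.65 | 0.18 | 0.27 | 0.37 |
| Gnutella | 0.30 | 0.38 | 0.79 | 0.97 | 1.58 |

TABLE I. Maintenance bandwidth of a large system, in file sizes per day.

## V. Conclusions

For large systems of independent nodes with memoryless sessions, we found the minimum maintenance bandwidth under transient and permanent failures. It depends only on the function $p$, and it can be reached without telling the two kinds of failure apart. The same holds for the whole storage-bandwidth curve when $p$ is nonincreasing.

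Three questions remain. When $p$ oscillates and $\alpha<\gamma$, we do not know whether downloads by old nodes can beat (2). When sessions are not memoryless, a node's past predicts its future and the optimum may change. Finally, our newcomers contact every up node, as in the case $d=n-1$ of [1], and it would be useful to know the cost of contacting only a few.

## VI. Appendix

We first prove the converse. We then reduce achievability to a minimum cut, and bound that cut over a short window and over a long horizon.

### A. The converse

*Lemma 1:* Consider a protocol with storage $\alpha$, bandwidth at most $\nu\gamma$ and unavailability at most $U$ over $H$ rounds. Let $1\le h\le H$ and $I\subseteq\{0,\dots,h-1\}$. Suppose that either $I=\{0,\dots,h-1\}$ or only newcomers receive data. Then

$$\Big(1-U-\frac hH\Big)\mathcal M\le 1+\nu\gamma\sum_{s\in I}p(s)(1-p(s))+\nu\alpha\sum_{s\notin I}p(s). \tag{7}$$

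*Proof:* Let $\Omega$ consist of all node trajectories and the shared randomness. It is independent of the file. Fix $T$ with $h\le T\le H$, and let $Y_T$ list the following:

- for each $s\in I$, the messages sent in round $T-s$ from nodes outside $S_T$ to nodes in $S_T$;
- for each $v\in S_T$ with $T-b_v\notin I$, the contents of $v$ at the end of round $\max\{b_v,T-h\}$.

We claim that $(\Omega,Y_T)$ determines the contents, at the end of each round $t=T-h,\dots,T$, of the members of $S_T$ that have arrived by then. For $t=T-h$ these contents are listed. For a later round with $T-t\in I$, every message entering $S_T$ is listed, so the round can be replayed inside $S_T$. For a later round with $T-t\notin I$, only newcomers receive data. Their contents are listed, and the contents of older members are functions of their previous contents. This proves the claim.

Let $R_t$ be the expected traffic in round $t$. Condition on the information available to the protocol in round $t=T-s$, including the oracle's. This fixes the endpoints and lengths of that round's messages. The oracle has said nothing about the futures of the nodes that are now up, so these futures are still independent. A given message therefore enters $S_T$ from outside with probability exactly $p(s)(1-p(s))$.

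The expected number of members of $S_T$ with age $s$ is $\nu p(s)$. The length of $Y_T$ is a function of $\Omega$, and its mean is at most

$$X_T=\sum_{s\in I}R_{T-s}\,p(s)(1-p(s))+\nu\alpha\sum_{s\notin I}p(s).$$

Let $U_T$ be the probability of a decoding error in round $T$. Fano's inequality gives $(1-U_T)\mathcal M\le1+X_T$. Sum this over $T=h,\dots,H$. Using $\sum_{t=1}^H R_t\le H\nu\gamma$ and $\sum_{T=1}^HU_T\le HU$, and dividing by $H$, we obtain (7). ∎

*Proof of Theorem 1(b) and (c):* Divide (7) by $\nu$. Let $\nu\to\infty$, and then let $H\to\infty$ and $U\to0$. Every achievable $\mu$ satisfies

$$\mu\le\gamma\sum_{s\in I}p(s)(1-p(s))+\alpha\sum_{s\notin I}p(s)$$

for each $I$ allowed by Lemma 1.

If $\alpha\ge\gamma$, take $I=\{0,\dots,h-1\}$ and let $h\to\infty$. If $\alpha<\gamma$, take $I=\{s:\gamma(1-p(s))<\alpha\}$. This set is finite because $p(s)\to0$, and it is an initial interval when $p$ is nonincreasing. In each case the bound becomes $\mathsf C(\alpha,\gamma)$. ∎

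### B. The schedule and its information flow graph

From now on $\alpha<\gamma$, and we use the protocol of Section III-B.

*Lemma 2:* The schedule (4) has the following properties.

(i) $x_u(b_u)=0$, and $0\le x_u(t)\le\alpha/K(0)$ for all $t$.

(ii) For every $t\ge b_u$, whether or not $u$ is up, $\sum_{t'\le t}x_u(t')K(t-t')\le A(t-b_u-1)$.

(iii) $\mathbb E\sum_t x_u(t)=\gamma$.

*Proof:* Since $A(-1)=0$, we have $x_u(b_u)=0$. Suppose that nonnegativity and (ii) hold through round $t-1$. By the monotonicity of $K$ and $A$,

$$\sum_{t'<t}x_u(t')K(t-t')\le A(t-b_u-2)\le A(t-b_u-1).$$

If $u$ is down in round $t$, this is (ii). If $u$ is up, it shows that (4) has a nonnegative solution, which is at most $\alpha/K(0)$. This proves (i) and (ii).

For (iii), take expectations in (4) at $t=e_u$. The amount $x_u(t')$ depends only on the history through $t'$, and it vanishes unless $u$ is up in round $t'$. Given such a history, $e_u-t'$ is distributed as $L$. The left side therefore has mean

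$$\Big(\mathbb E\sum_{t'}x_u(t')\Big)\sum_j\pi_jK(j).$$

By (3), the right side has mean

$$\mathbb E A(L-1)=\gamma\sum_j\pi_jw(j)\Pr(L>j)=\gamma\sum_j\pi_jK(j).$$

The common factor is at least $\pi_0K(0)>0$, so it can be cancelled. ∎

By (iii), the expected traffic in each round is at most $\nu(\gamma+\eta m)$. By (i), we have $y_u(t)\le\bar y\triangleq\alpha/K(0)+\eta$. Note that $\bar y\ge\alpha$.

For $0\le\tau<T$, we define an information flow graph $\mathcal G(\tau,T)$ in the manner of [1]. It contains the nodes with $b_v\le T$ and $e_v>\tau$, of which there are almost surely finitely many. Its edges are as follows.

- Each node is an edge $v_{in}\to v_{out}$ of capacity $\alpha$.
- If $b_v\le\tau$, the source feeds $v_{in}$ with infinite capacity.
- If $b_v>\tau$, there is an edge $u_{out}\to v_{in}$ of capacity $y_u(b_v)/\nu$ for each older node $u$ that is up in round $b_v$.
- For $v\in S_T$, the vertex $v_{out}$ feeds the data collector with infinite capacity.

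The actual system corresponds to $\tau=0$.

For a set $S$ of nodes, put

$$g_t(S)=\frac1\nu\sum_{u\notin S}y_u(t).$$

This is what one newcomer of round $t$ receives from outside $S$. Consider the cuts in which $S\supseteq S_T$ is the set of nodes whose output vertices lie on the collector's side. Placing each input vertex on its cheaper side, we find that the least capacity of such a cut is

$$\operatorname{cut}_\tau(S)=\alpha\,|\{v\in S:b_v\le\tau\}|+\sum_{v\in S,\ b_v>\tau}\min\{\alpha,g_{b_v}(S)\}. \tag{8}$$

We use the following standard fact [7]; see also [1, Proposition 1].

*Proposition 1:* Suppose that a finite acyclic network with integer capacities has minimum cut at least $B$, and that its paths have at most $\ell$ edges. If all coding coefficients are independent and uniform in $\mathbb F_q$, the collector recovers $B$ source packets with probability at least $1-B\ell/q$.

Indeed, routing along $B$ edge-disjoint paths shows that some $B\times B$ minor of the transfer matrix is a nonzero polynomial in the coefficients. Its degree is at most $B\ell$, so the Schwartz–Zippel bound applies.

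### C. Flow over a bounded window

Fix an integer $W$ and a number $\zeta\in(0,1)$. Call round $t$ *typical* if, for all $0\le j\le W+1$, each quantity below lies between $1-\zeta$ and $1+\zeta$ times its mean.

| | Quantity | Mean |
|---|---|---|
| (T1) | number of newcomers $v$ of round $t$ with $e_v>t+j$ | $\nu\Pr(L>j)$ |
| (T2) | sum of $x_u(t)$ over the nodes with $e_u=t+j$ | $\nu\gamma\pi_j$ |
| (T3) | sum of $x_u(t)$ over the nodes $u\notin S_{t+j}$ | $\nu\gamma(1-p(j))$ |
| (T4) | number of nodes in $S_t$ of age $j$ | $\nu p(j)$ |
| (T5) | number of nodes in $S_t$ of age at least $j$ | $\nu\sum_{s\ge j}p(s)$ |

The means in (T2) and (T3) follow from Lemma 2(iii) and memorylessness. Each quantity is a sum over nodes of independent, nonnegative, uniformly bounded terms. A quantity with mean zero vanishes almost surely. By the Chernoff bound, there is $\kappa_0>0$ such that, for large $\nu$, each round is typical with probability at least $1-e^{-\kappa_0\nu}$.

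Put $\rho=(1-\zeta)/(1+\zeta)$ and $\mathsf C=\mathsf C(\alpha,\gamma)$.

*Lemma 3:* Suppose that $0<T-\tau\le W$ and that rounds $\tau+1,\dots,T$ are typical. Then the minimum cut of $\mathcal G(\tau,T)$ is at least $(1-\zeta)^2\rho^W\nu\mathsf C$.

*Proof:* Call the nodes outside $S_T$ *relays*. For a relay $u$, let $\hat e_u=\min\{e_u,T-1\}$. If $u$ is up in a round $t\in(\tau,T]$, then $t\le\hat e_u$. In each such round, let $u$ send the flow

$$\rho^{\,t-\tau}\,\frac{x_u(t)}\nu\,w(\hat e_u-t)$$

to every newcomer $v$ with $e_v>\hat e_u$. No other edge between nodes carries flow. These amounts respect the edge capacities.

*Every relay can supply its outflow.* Let $b=\max\{b_u,\tau\}$. The relay $u$ sends flow only after round $b$. By (T1) and Lemma 2(ii), its total outflow is at most

$$(1+\zeta)\rho^{\,b+1-\tau}\sum_{t\le\hat e_u}x_u(t)K(\hat e_u-t)\le(1-\zeta)\rho^{\,b-\tau}A(\hat e_u-b_u-1). \tag{9}$$

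This is at most $\alpha$. If $b_u\le\tau$, the source supplies it.

If $b_u>\tau$, consider the helpers $u'$ of $u$ with $e_{u'}=b_u+j$, where $0\le j<\hat e_u-b_u$. They are relays, and $\hat e_{u'}=e_{u'}<e_u$, so they send flow to $u$. By (T2) and (3), their total is at least

$$(1-\zeta)\rho^{\,b_u-\tau}\gamma\sum_{j<\hat e_u-b_u}\pi_jw(j),$$

which is the right side of (9).

*Every node of $S_T$ receives its share.* Let $v\in S_T$ have age $s$ in round $T$. We show that $v$ can pass at least

$$(1-\zeta)\rho^W\min\{\alpha,\gamma(1-p(s))\} \tag{10}$$

to the collector. If $b_v\le\tau$, the source supplies $\alpha$. If $s=0$, then (10) is zero. Otherwise $e_v\ge T>\hat e_u$ for every relay $u$, and there are two cases.

- Suppose that $s\le J$. Every relay helping $v$ has $\hat e_u-b_v\le s-1<J$, so its weight $w$ is 1. By (T3), the inflow of $v$ is at least $(1-\zeta)\rho^W\gamma(1-p(s))$.
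- Suppose that $s>J$. Every helper with $e_u-b_v\le J$ is a relay with $\hat e_u=e_u$. By (T2), these helpers give at least $(1-\zeta)\rho^WA(J)=(1-\zeta)\rho^W\alpha$.

Discarding surplus inflow, in reverse order of arrival, leaves a valid flow that delivers (10) through each node of $S_T$. Count the nodes of age less than $T-\tau$ by (T4). Count the older nodes, which deliver $\alpha$ each, by (T5). The total is at least $(1-\zeta)^2\rho^W\nu\mathsf C$. ∎

### D. Long horizons

The loss in Lemma 3 grows with the window. The next lemma removes this dependence by turning any small cut into a small cut over a bounded window.

*Lemma 4:* For every $\varepsilon>0$ there are $W$ and $\zeta$, independent of $\nu$ and $T$, with the following property. If rounds $1,\dots,T$ are typical, the minimum cut of $\mathcal G(0,T)$ is at least $\nu(\mathsf C-2\varepsilon)$.

*Proof:* Choose the constants in this order:

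- $\delta\in(0,\alpha]$ with $\alpha\delta/\eta+2\bar y\delta\le\varepsilon$;
- an integer $D\ge1$ with $\sum_{s>D}s\,p(s)\le\delta/2$;
- $N=\lceil(\alpha m/\delta+\delta/\eta)D/\delta\rceil$ and $W=ND$;
- $\zeta\in(0,1)$ with $(1-\zeta)^2\rho^W\mathsf C\ge\mathsf C-\varepsilon$.

Let $S\supseteq S_T$ minimize (8) for $\tau=0$. Since $\mathsf C\le\alpha m$, we may assume that $\operatorname{cut}_0(S)\le\nu\alpha m$.

*Moving the collector.* Let $T'\ge1$ be the first round with $g_{T'}(S)\le\delta$. We have $T'\le T$, because $g_T(S)=0$. Every node of $S$ that arrived in $[1,T')$ contributes at least $\delta$ to (8). There are therefore at most $\nu\alpha m/\delta$ such nodes.

Every node of $S_{T'}$ other than a newcomer uploads at least $\eta$ in round $T'$. So at most $\nu\delta/\eta$ of them lie outside $S$. Put

$$S'=\{v\in S:b_v<T'\}\cup S_{T'} .$$

Nodes that arrive in round $T'$ or later upload nothing through round $T'$. Hence $g_t(S')\le g_t(S)$ for $t\le T'$. The newcomers of round $T'$ cost nothing, since $g_{T'}(S')=0$, and each other added node costs at most $\alpha$. Thus

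$$\operatorname{cut}_0(S')\le\operatorname{cut}_0(S)+\nu\alpha\delta/\eta. \tag{11}$$

If $T'\le W$, Lemma 3 applied to $\mathcal G(0,T')$ finishes the proof.

*Moving the source.* Suppose that $T'>W$. At most $\nu(\alpha m/\delta+\delta/\eta)$ nodes of $S'$ arrived in $[1,T')$. Split the $W$ rounds before $T'$ into $N$ blocks of length $D$. In some block $(\tau-D,\tau]$, at most $\nu\delta/D$ nodes of $S'$ arrived. Note that $0<T'-\tau\le W$.

Call $(u,t)$ an *old pair* if $u\in S'$, $b_u\le\tau<t\le T'$ and $u$ is up in round $t$. If $t-b_u\le D$, then $u$ arrived in the chosen block, and each such node gives at most $D$ pairs of this kind. So there are at most $\nu\delta$ of them. By (T5), the number of old pairs with $t-b_u>D$ is at most

$$2\nu\sum_{i\ge1}\ \sum_{s\ge\max\{i,D+1\}}p(s)=2\nu\sum_{s>D}s\,p(s)\le\nu\delta .$$

There are thus at most $2\nu\delta$ old pairs in all.

Form $S''$ by deleting from $S'$ the nodes with $b_u\le\tau$ that are not in $S_{T'}$. This set defines a cut of $\mathcal G(\tau,T')$. An old pair $(u,t)$ of a deleted node raises $g_t$ by at most $\bar y/\nu$. This affects at most $\nu$ newcomers, so it raises (8) by at most $\bar y$. A retained node with $b_u\le\tau$ costs $\alpha\le\bar y$, which we charge to its own pair $(u,T')$. Therefore

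$$\operatorname{cut}_\tau(S'')\le\operatorname{cut}_0(S')+2\nu\bar y\delta\le\operatorname{cut}_0(S)+\nu\varepsilon,$$

where the last step uses (11). By Lemma 3, the left side is at least $\nu(\mathsf C-\varepsilon)$. ∎

*Proof of Theorem 1(a):* The function $\mathsf C$ is continuous, and it does not depend on $\alpha$ once $\alpha\ge\gamma$. So we can choose $\gamma'<\gamma$ and $\alpha'<\min\{\alpha,\gamma'\}$ with $\mathsf C(\alpha',\gamma')>\mu$. Choose $\eta$ with $\gamma'+\eta m<\gamma$, and choose $\varepsilon$ with $\mathsf C(\alpha',\gamma')-2\varepsilon>\mu$. Run the protocol with the parameters $\alpha',\gamma',\eta$.

Take $W$ and $\zeta$ from Lemma 4, and put $\kappa=\kappa_0/3$. With probability at least $1-e^{-2\kappa\nu}$, all rounds from 1 to $e^{\kappa\nu}$ are typical. In that event every graph $\mathcal G(0,T)$ with $T\le e^{\kappa\nu}$ has minimum cut at least $\nu(\mathsf C(\alpha',\gamma')-2\varepsilon)>\nu\mu$.

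It remains to pass to packets. For the given $\nu$, divide the unit into $Z$ packets, and round the file size and all capacities up to whole packets. For large $Z$, the minimum cuts still exceed the file size, and the storage and bandwidth remain strictly below $\alpha$ and $\nu\gamma$.

The coding coefficients are independent of the graph. By Proposition 1 and a union bound over $T$, a large enough field makes the probability of any decoding failure, given typical rounds, at most $e^{-2\kappa\nu}$. Each packet carries its coefficient vector, and for long packets this overhead fits in the remaining slack. The total failure probability is at most $2e^{-2\kappa\nu}\le e^{-\kappa\nu}$ for large $\nu$. ∎
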